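# The Truncated Buchberger Algorithm Can Be Exponentially Faster than Branch-and-Cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct set packing programs with $N$ variables and polynomially bounded weights that separate test set methods from cutting plane methods. The truncated Buchberger algorithm, run without explicit upper bounds and treating pairs of least degree first, solves these programs and proves optimality in polynomial time. The $k$-OPT heuristic is exact on them for an absolute constant $k$. In contrast, every branch-and-cut proof of optimality in the original variables has size at least $2^{N^\varepsilon}$ for a fixed $\varepsilon>0$, even with arbitrary split cuts and branching on arbitrary integral split disjunctions.

**Keywords:** integer programming, set packing, test sets, truncated Gröbner bases, iterative improvement, branch-and-cut, lower bounds.

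## 1 Introduction

We study weighted set packing programs

$$SP(b)\qquad \max\{c^Tx:\ Ax\le b,\ x\in\mathbb N^N\},$$

where $A$ is a 0/1 matrix without zero columns, $c$ is a vector of positive integers and $b$ is a 0/1 vector. The program to be solved is $SP(\mathbf 1)$, with optimal value OPT. We identify the columns of $A$, and also $b$, with sets of rows.

Optimality can be established in two quite different ways. A dual method derives valid inequalities and branches until no better point is left. A primal method computes a test set and checks that none of its vectors improves the current point. Conti & Traverso [4] and Thomas [18] obtained test sets from Buchberger's algorithm [3]. Urbaniak, Weismantel & Ziegler [20] adapted the method to a fixed right hand side and related it to exchange heuristics such as $k$-OPT. Thomas & Weismantel [19] developed the theory of truncated Gröbner bases; see also Malkin [14].

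The paper [20] ends by asking for primal algorithms that can prove optimality, as a counterpart to cutting planes. Test sets have since led to polynomial algorithms for structured classes such as $n$-fold programs [5]. To our knowledge it has remained open whether a general purpose Buchberger algorithm can prove in polynomial time something that branch-and-cut cannot. We show that it can, against the following generous model of branch-and-cut.

**Definition 1.1** A *refutation* of a finite system of linear inequalities is built recursively by three rules.

(R1) If the system contains $0\le-1$, stop.

(R2) Add an inequality that holds for all common 0/1 solutions of two inequalities of the system, and refute the enlarged system.

(R3) Choose $\pi\in\mathbb Z^N$ and $\pi_0\in\mathbb Z$. Refute the system with $\pi^Tx\le\pi_0$ added, and the system with $\pi^Tx\ge\pi_0+1$ added.

Its *size* is the number of rule applications. A *branch-and-cut proof* for $SP(\mathbf 1)$ is a refutation of

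$$Ax\le\mathbf 1,\qquad 0\le x\le\mathbf 1,\qquad c^Tx\ge \mathrm{OPT}+1. \tag{1}$$

Coefficients are unrestricted, and nothing is charged for finding a cut or a disjunction. By the theorems of Farkas and Carathéodory, pruning a node by its LP bound takes $O(N)$ steps. The same holds for a Chvátal–Gomory cut, a split cut, or any cut valid for the 0/1 solutions of two aggregated rows. So the model contains the stabbing planes system of [2], up to a factor $O(N)$. It does not allow new variables.

Let $\prec$ order $\mathbb Z^N$ by objective value, with lexicographic tie breaking. "Optimal" refers to this order. For $w\neq0$ let $w^\succ$ be the one of $\pm w$ that is $\succ0$, and write $w=w^+-w^-$ as usual. A set $B$ of vectors $\succ0$ is a *test set* for $SP(b)$ if every feasible non-optimal $x$ admits some $g\in B$ with $x+g$ feasible.

**Theorem 1.2** *There are a constant $\varepsilon>0$ and an explicit infinite family of set packing programs, with $N$ columns, $N^{O(1)}$ rows and weights at most $N^{O(1)}$, such that the following hold.*

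(a) *For every 0/1 vector $b$, every feasible non-optimal point of $SP(b)$ can be improved by changing at most $412$ variables.*

(b) *The truncated Buchberger algorithm (Algorithm 2.1) computes in time $N^{O(1)}$ a set that is a test set for all the programs $SP(b)$. Every sequence of improvements by its vectors has length $N^{O(1)}$.*

(c) *Every branch-and-cut proof for $SP(\mathbf 1)$ has size at least $2^{N^\varepsilon}$.*

Algorithm 2.1 is correct for every set packing program and is told nothing about our construction. Its run is therefore a proof of optimality. It does not impose the bounds $x\le\mathbf 1$, which the rows already imply. Consequently it omits the condition on positive parts in the reduction rule of [20, Def. 3.4]. We make no claim about the version that keeps this condition.

Exponential lower bounds for cutting planes go back to Pudlák [15] and Haken & Cook [11]. Gläser & Pfetsch [8] extended them to branching on general disjunctions. Other methods are known to beat cutting planes: for example, Göös, Kamath, Robere & Sokolov [9] showed this for Nullstellensatz proofs. Test sets face an obstacle of their own. A truncated Gröbner basis must serve *all* smaller right hand sides, and lowering the right hand sides of a system such as clique-coloring produces arbitrary clique problems. We need a hard program for which every one of these subprograms is solved by small exchanges.

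Our program in effect asks for two elements $y\le z$ of a product of posets with $f(y)>f(z)$, where $f$ is an increasing function that is a sum of local terms. An exchange can exploit monotonicity one coordinate at a time. The individual terms are not monotone, however, and their increments cancel like flows in a graph. Linear inequalities cannot follow this cancellation efficiently. The posets come from points and lines in a plane. Since two points determine a line, deleting rows still leaves a canonical best choice in each coordinate.

Section 2 recalls the algorithm, and Section 3 defines the programs. Parts (a) and (b) are proved in Section 4, and part (c) in Sections 5 and 6. Apart from textbook facts, we use only the existence of Ramanujan graphs [13].

## 2 The truncated Buchberger algorithm

This section applies to all set packing programs. For $w\in\mathbb Z^N$ put

$$\mathrm{hd}(w):=\big(w^-,(Aw)^+\big),\qquad \deg(w):=Aw^-+(Aw)^+=\max(Aw^+,Aw^-).$$

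The differences of two feasible points of $SP(b)$ are exactly the vectors with $\deg(w)\le b$. We call $w$ *admissible* if $\deg(w)\le\mathbf 1$. Its *degree* is then the number of ones in $\deg(w)$.

For a feasible point $x$ of $SP(b)$, the point $x+g$ is feasible if and only if $\mathrm{hd}(g)\le(x,b-Ax)$. We say that $g$ *reduces* $w$ if $\mathrm{hd}(g)\le\mathrm{hd}(w)$. For admissible $w$ this means that $w^-+g$ is feasible for $SP(\deg(w))$.

The following is the truncated completion procedure of [19] for the matrix $(A,I)$, written in the original variables.

**Algorithm 2.1**

(1) Let $B$ consist of the $N$ unit vectors.

(2) While $B$ contains an untreated pair $g,g'$ with admissible difference:

 (2.1) Choose such a pair with difference of least degree, and put $w:=g'-g$.

 (2.2) As long as some $h\in B$ reduces $w$ or $-w$, replace $w$ by $w-h$ or by $w+h$, respectively.

 (2.3) If $w\ne0$, insert $w^\succ$ into $B$. Declare the pair treated.

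Suppose that $w=x'-x$ for feasible points $x,x'$ of some $SP(b)$. Then each reduction replaces $x$ by $x+h$ or $x'$ by $x'+h$, and the new point is feasible and better. So Step (2.2) ends, only admissible vectors are inserted, and the algorithm is finite. After Step (2.3), the original points $x,x'$ are joined by a path of feasible points with steps in $\pm B$ that never goes below the worse of the two.

Correctness follows by the path argument of [20].

**Lemma 2.2** *Suppose that all pairs in the current set $B$ with admissible difference of degree at most $D$ have been treated. Then $B$ is a test set for every $SP(b)$ with $|b|\le D$.*

*Proof.* Assume that a feasible non-optimal $x$ cannot be improved. The unit vectors join $x$ to the optimum through $0$. Among the feasible paths from $x$ to the optimum with steps in $\pm B$, choose one without repeated points whose worst point $x_0$ is as good as possible. Then $x_0$ is not an endpoint. Its neighbors are $x_0+g$ and $x_0+g'$ with $g,g'\in B$, and $\deg(g'-g)\le b$. This pair has been treated, so we can bypass $x_0$ through better points, a contradiction. □

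**Proposition 2.3** *Let $\mathcal L$ be a set of admissible vectors that is a test set for every $SP(b)$. Assume that $c^Tw\neq0$ whenever $w\ne0$ and $\deg(w)\le\deg(g)$ for some $g\in\mathcal L$. Then Algorithm 2.1 inserts at most $|\mathcal L|$ vectors, and all vectors of $B$ have objective value at least $1$. The running time is polynomial in $|\mathcal L|$, $\|c\|_1$ and the size of $A$.*

*Proof.* Suppose that $r$ is about to be inserted for a pair of degree $D$. Then $r$ has degree at most $D$. By Lemma 2.2, the current $B$ is a test set whenever $|b|<D$.

The point $r^-$ is not optimal for $SP(\deg(r))$, so some $g\in\mathcal L$ reduces $r$. If $\mathrm{hd}(g)\neq\mathrm{hd}(r)$, then $g$ has degree less than $D$. Since $g^-$ is not optimal for $SP(\deg(g))$, some $h\in B$ then reduces $g$, and hence $r$. This contradicts Step (2.2).

Thus $\mathrm{hd}(r)=\mathrm{hd}(g)$, which gives $\deg(r)=\deg(g)$ and $c^Tr\ge1$. No two inserted vectors have the same value of $\mathrm{hd}$, so there are at most $|\mathcal L|$ insertions. Every reduction raises the value of one of two feasible points by at least $1$. Each pair therefore needs at most $2\|c\|_1$ reductions. □

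## 3 A family of set packing programs

**The graph.** Put $d:=102$. By [13] there is an explicit infinite family of simple $d$-regular graphs $(V,E)$ with second largest eigenvalue at most $2\sqrt{101}$. Take one with $n:=|V|$ sufficiently large, and put $n_0:=\lfloor n/40\rfloor$. The number $e(S)$ of edges inside $S\subseteq V$ satisfies $2e(S)\le(2\sqrt{101}+d|S|/n)|S|$. Hence

$$2e(S)\le23|S|\qquad\text{for }|S|\le n_0. \tag{2}$$

Let $E(v)$ be the set of edges at $v$. Choose signs $s_{v,e}=\pm1$ that are opposite at the two ends of each edge.

**Points and lines.** Let $m$ be the least power of $4$ with $m\ge n^{12}$. Let $H$ be the $m\times m$ tensor power of $J_4-2I_4$, where $J_4$ is the all-ones matrix. Thus $H$ is a Hadamard matrix with both signs in every column.

Put $q:=m^{3d}$ and $\Pi:=\mathbb F_q^2$. We use the elements of $\Pi$ both as points and as lines. A point $p$ is *incident* with a line $\ell$ if $p_2=\ell_1p_1+\ell_2$.

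For each vertex $v$ fix a map $\mathbb F_q\to\{1,\dots,m\}^{E(v)}$ with fibers of equal size. Applied to the first coordinate, it gives each point $p$ and each line $\ell$ at $v$ *labels* $p[e]$ and $\ell[e]$ for $e\in E(v)$. We say that $p$ *fits* $\ell$ at $v$ if they are incident and

$$\sum_{e\in E(v)}s_{v,e}\,H(p[e],\ell[e])\ \ge\ 1. \tag{3}$$

One may read the left side as the flow leaving $v$.

Let $[\ell]$ be the set of points that fit $\ell$ at $v$. It has at least two elements: we can choose the labels of $p$ so that all terms in (3) equal $1$, and this leaves $q/m^d$ choices for $p_1$.

The *states* at $v$ are the sets $\emptyset$ and $\Pi$, the singletons $\{p\}$ (called points), and the sets $[\ell]$ (called lines). Distinct lines share at most one point. So $[\ell]$ determines $\ell$, and the states are closed under intersection. Every $S\subseteq\Pi$ lies in a least state $\langle S\rangle$. A chain of states has at most four members, so $\langle S\rangle=\langle Q\rangle$ for some $Q\subseteq S$ with $|Q|\le3$.

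**A monotone function.** For a state $u$ at $v$, let $f_v(u)$ be $-5d$, $0$, $-1$ or $5d$, according as $u$ is $\emptyset$, a point, a line or $\Pi$. For an edge $e$ with states $u,u'$ at its ends, define $f_e(u,u')$ as follows.

| states at the ends of $e$ | $f_e$ |
|---|---|
| two points | $0$ if their labels on $e$ agree, otherwise $-2$ |
| two lines | $0$ if their labels on $e$ agree, otherwise $2$ |
| a line $[\ell]$ at the end $v$, a point $\{p\}$ at the other | $s_{v,e}H(p[e],\ell[e])$ |
| a line at one end, $\emptyset$ or $\Pi$ at the other | $1$ |
| all other cases | $0$ |

**Lemma 3.1** *For arbitrary fixed states $u'_e$ at the neighbors of $v$, the function $u\mapsto f_v(u)+\sum_{e\in E(v)}f_e(u,u'_e)$ is nondecreasing with respect to inclusion.*

*Proof.* Let $u\subsetneq u^*$. If $u=\emptyset$ or $u^*=\Pi$, then $f_v$ rises by at least $5d-1$, while each edge term falls by at most $4$.

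Otherwise $u=\{p\}$ and $u^*=[\ell]$, where $p$ fits $\ell$. If $u'_e$ is a point with label $p[e]$, or a line with label $\ell[e]$, then the term of $e$ changes by exactly $s_{v,e}H(p[e],\ell[e])$. In every other case it rises by at least $1$. By (3) the edge terms together rise by at least $1$, while $f_v$ falls by $1$. □

**Rows and columns.** The program has two *sides* $\sigma\in\{0,1\}$. Its rows are

- *table rows* $(v,p)$, for $v\in V$ and $p\in\Pi$;
- *anchors* $(\sigma,v)$ and $(\sigma,e)$, for $v\in V$ and $e\in E$;
- *ports* $(\sigma,v,e,u)$, for $e\in E(v)$ and $u$ a state at $v$.

The *frame* $F(\sigma,v,u)$ consists of the anchor $(\sigma,v)$ and all ports $(\sigma,v,e,u')$ with $e\in E(v)$ and $u'\ne u$. The *columns of a vertex* $v$ are

$$\begin{array}{ll}
F(0,v,\langle Q\rangle)\cup(\{v\}\times Q) & \text{for }Q\subseteq\Pi,\ |Q|\le3,\\[2pt]
F(1,v,u)\cup(\{v\}\times(\Pi\setminus u)) & \text{for each state }u,\\[2pt]
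F(0,v,u)\cup F(1,v,u') & \text{for states }u\subseteq u'.
\end{array}$$

Columns of the third kind are called *joint*. The *columns of an edge* $e=vv'$ on side $\sigma$ are

$$\{(\sigma,e),\ (\sigma,v,e,u),\ (\sigma,v',e,u')\}$$

for states $u$ at $v$ and $u'$ at $v'$. Every column contains an anchor. There are $n^{O(1)}$ rows, and $n\le N\le n^{O(1)}$.

**Weights.** Number the states at each vertex by $\iota(u)=1,2,\dots$, increasing along inclusions. Put $\kappa_0:=1$ and $\kappa_1:=-(d+1)$. The objective is $c=\sum_{i=0}^5t^ic^{(i)}$, and we call $c^{(i)}$ its *level $i$*. Levels 1 to 5 are given by the following table, where a column of a vertex receives the sum of the entries of its frames.

| level | frame $F(\sigma,v,u)$ | column of $e$ on side $\sigma$ with states $u,u'$ |
|---|---|---|
| 5 | $2-\sigma$ | $0$ |
| 4 | $0$ | $1$ |
| 3 | $d\kappa_\sigma\iota(u)$ | $-\kappa_\sigma(\iota(u)+\iota(u'))$ |
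| 2 | $(-1)^\sigma f_v(u)$ | $(-1)^\sigma f_e(u,u')$ |
| 1 | $\kappa_\sigma\iota(u)$ | $0$ |

Level 0 breaks ties. Put $k:=4d+4=412$, $M:=kN^k$ and $c^{(0)}_j:=\sum_{i=0}^{k-1}(jM)^i$ for $j=1,\dots,N$. Finally, let $t:=1+\sum_i\|c^{(i)}\|_1$.

For $w\in\{0,\pm1\}^N$, the sign of $c^Tw$ is that of its highest nonzero level. In particular, the weights are positive integers, and they are at most $N^{O(1)}$. Moreover,

$$c^Tw\ne0\qquad\text{if }w\in\{0,\pm1\}^N\text{ and }0<\|w\|_1\le k. \tag{4}$$

Indeed, the sums $\sum_jw_jj^i$ for $0\le i<k$ have absolute value less than $M$. If level 0 vanished on $w$, all these sums would vanish, and the Vandermonde determinant would give $w=0$.

## 4 Exactness of iterative improvement

Let $\mathcal L$ consist of the admissible vectors $g$ with $c^Tg>0$ that involve only columns of a single vertex $v$ and of the edges at $v$. Fix any 0/1 vector $b$, and let $x$ be a feasible point of $SP(b)$ that no vector of $\mathcal L$ improves. We show in five steps that $b$ determines $x$.

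**Step 1: occupied sides.** A *configuration* at $v$ is a set of pairwise disjoint columns of $v$ contained in $b$. It includes at most one frame of each side. If it includes $F(\sigma,v,u)$, we say that side $\sigma$ is *occupied* with state $u$. The level 5 value of a configuration tells which sides are occupied.

The configuration of $x$ at $v$ maximizes this value. Otherwise we could remove all columns of $v$ and of its edges and insert a better configuration. So $b$ determines the occupied sides.

Call a side at $v$ *intact* if $b$ contains its anchor and all its ports. Two different frames of a side together contain all these rows. So $b$ determines the state of an occupied side that is not intact.

**Step 2: edges.** Call a port *open* if it belongs to $b$ and is not covered by the configuration at its vertex. On an occupied intact side, exactly one port is open for each edge, namely that of the current state. On every other side, $b$ determines the open ports.

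Call $e$ *live* on side $\sigma$ if $(\sigma,e)\in b$ and there is an open port for $e$ on this side at both ends. This property depends only on $b$. By level 4, the point $x$ contains a column of $e$ on side $\sigma$ exactly if $e$ is live there. At an occupied end this column uses the state of that side. At an unoccupied end it uses the open port that minimizes $\kappa_\sigma\iota$, by level 3.

**Step 3: moving a state.** We may replace the configuration at $v$ by any other one with the same occupied sides, and adjust the ends at $v$ of the live edge columns. This is feasible, since a state can change only on an intact side.

Let $d_\sigma$ be the number of edges at $v$ that are not live on side $\sigma$. The terms that depend on the state $u$ of this side are, on levels 3, 2 and 1 respectively,

$$d_\sigma\kappa_\sigma\iota(u),\qquad(-1)^\sigma\Big(f_v(u)+\sum_{e\text{ live}}f_e(u,\cdot)\Big),\qquad\kappa_\sigma\iota(u). \tag{5}$$

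It follows that enlarging the state of side 0, or shrinking that of side 1, is an improvement. If $d_\sigma>0$, then level 3 rises. If $d_\sigma=0$, then level 3 is unchanged, level 2 does not fall by Lemma 3.1, and level 1 rises.

Put $S:=\{p:(v,p)\in b\}$. There are three cases with an occupied intact side.

- If only side 0 is occupied and it is intact, its state is the largest attainable one, $\langle S\rangle$.
- If only side 1 is occupied and it is intact, its state is the smallest attainable one, $\langle\Pi\setminus S\rangle$.
- If both sides are occupied, their states satisfy $u_0\subseteq u_1$. For two separate columns this holds because disjointness gives $Q\subseteq u_1$. If some side is intact, a joint column lets us move its state to that of the other side. Hence $u_0=u_1$.

Call $v$ *free* if both its sides are occupied and intact. We have shown that $b$ determines the states at every vertex that is not free, and also the ports that edge columns use there. At a free vertex the two sides have a common state.

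**Step 4: free vertices.** Using joint columns we can give a free vertex $v$ any common state $u$. Add the terms (5) for the two sides. Level 3 is $(d_0-(d+1)d_1)\iota(u)$. This is injective in $u$ unless $d_0=d_1=0$, and when injective it determines the state.

Suppose that $d_0=d_1=0$. On level 2 the two terms $f_v(u)$ cancel, and so do the two terms of every edge to a free neighbor. The remaining terms form a function of $u$ that depends only on $b$. Level 1 is $-d\,\iota(u)$, which is injective. So $b$ again determines the state.

**Step 5: columns.** All states and all edge columns are now determined. By (4), different configurations with the same states have different weights, and $x$ uses the best one.

The optimum of $SP(b)$ cannot be improved, so it is the point $x$. We conclude:

**Theorem 4.1** *The set $\mathcal L$ is a test set for every $SP(b)$.*

*Proof of Theorem 1.2 (a) and (b).* For $g\in\mathcal L$, the set $\deg(g)$ contains at most $2d+2$ anchors. Every column contains an anchor. Hence every $w$ with $\deg(w)\le\deg(g)$ lies in $\{0,\pm1\}^N$ and has $\|w\|_1\le k$. This proves (a) and gives $|\mathcal L|\le(2N+1)^k$. By (4), Proposition 2.3 applies. Together with Lemma 2.2 and the bound $\|c\|_1\le N^{O(1)}$, it yields (b). □

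The lower bound rests on a large product family of infeasible 0/1 vectors that are better than the optimum. Let $\Omega$ be the set of $y\in\Pi^V$ with $y_v[e]=y_{v'}[e]$ for every edge $e=vv'$. We write $y[e]$ for this common label. In a pair $(y,z)\in\Omega\times\Omega$ we read the entries of $y$ as points and those of $z$ as lines. Put

$$W_v:=\{(y,z)\in\Omega\times\Omega:\ y_v\text{ does not fit }z_v\text{ at }v\}.$$

Let $x^0(y)$ select at each vertex the column of the first kind with $Q=\{y_v\}$, together with the matching edge columns on side 0. Let $x^1(z)$ select the columns of the second kind with $u=[z_v]$, together with the matching edge columns on side 1.

**Lemma 4.2** *For $y,z\in\Omega$, the 0/1 vector $x^0(y)+x^1(z)$ satisfies all inequalities of (1) except possibly table rows. If it violates a table row of $v$, then $(y,z)\in W_v$.*

*Proof.* Anchors and ports are covered exactly once. The row $(v,p)$ is covered twice only if $p=y_v\notin[z_v]$. On levels $5,4,3,2$ the vector has the values $3n,\ 2|E|,\ 0,\ n$. In the optimum of $SP(\mathbf 1)$ all vertices are free and all edges are live, so its values are $3n,\ 2|E|,\ 0,\ 0$. Hence the objective inequality holds. □

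## 5 A relation to monotone circuits

We now convert a refutation into a circuit. The method is Pudlák's [15]. The treatment of (R2) follows Filmus, Hrubeš & Lauria [6], and the binary search for (R3) is due to Gläser & Pfetsch [8]. We give the proof for the combination needed here.

A *circuit* is a list of functions of $\gamma\in(\mathbb R\cup\{-\infty\})^r$, each with values in a totally ordered set. The list starts with the coordinates, called *inputs*. Each later function $G$, called a *gate*, has two predecessors $G',G''$ in the list such that

$$G'(\gamma)\le G'(\gamma^*)\ \text{ and }\ G''(\gamma)\le G''(\gamma^*)\quad\Longrightarrow\quad G(\gamma)\le G(\gamma^*). \tag{6}$$

All these functions are nondecreasing in $\gamma$.

For a system of inequalities $\pi_i^Tx\le\theta_i$, $i=1,\dots,r$, define vectors $\alpha(y)$ and $\beta(z)$ by

$$\alpha_i(y):=\pi_i^Tx^0(y),\qquad\beta_i(z):=\theta_i-\pi_i^Tx^1(z).$$

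Then $x^0(y)+x^1(z)$ satisfies inequality $i$ if and only if $\alpha_i(y)\le\beta_i(z)$. Let $\rho$ be the least integer with $2^\rho>|\Omega|$, so that $\rho=O(n\log n)$.

**Lemma 5.1** *If the system has a refutation of size $L$, then some circuit with at most $2L(4\rho)^{\log_2L}$ gates has a 0/1-valued last gate $F$ with $F(\alpha(y))=1$ and $F(\beta(z))=0$ for all $y,z\in\Omega$.*

*Proof.* We use induction on $L$. In case (R1), let inequality $i$ be $0\le-1$, and let $F$ be the indicator of $\gamma_i\ge0$.

In case (R2), let inequality $r+1$ be derived from inequalities $i$ and $j$. Consider the gate

$$G(\gamma):=\max\{\alpha_{r+1}(y'):\ y'\in\Omega,\ \alpha_i(y')\le\gamma_i,\ \alpha_j(y')\le\gamma_j\},$$

with $\max\emptyset=-\infty$. Clearly $G(\alpha(y))\ge\alpha_{r+1}(y)$. Validity of the cut gives $G(\beta(z))\le\beta_{r+1}(z)$. Substitute $G$ for the last input of the circuit for the enlarged system.

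In case (R3), let $F'$ and $F''$ be the circuits of the two branches, whose refutations have sizes $L'\le L''$. Let $\alpha',\beta'$ be the integer valued functions of the inequality added in the first branch. Those of the second branch are $-\alpha'$ and $-\beta'-1$. List all values of $\alpha'$, with repetitions if necessary, as $a_1\ge\dots\ge a_{2^\rho-1}$, and put $a_0:=+\infty$. Let $j(\gamma)$ be the largest $j\geq 1$ with $F'(\gamma,a_j)=1$, or $0$ if there is none. Then

$$a_{j(\alpha(y))}\le\alpha'(y),\qquad a_{j(\beta(z))}\ge\beta'(z)+1.$$

So $F(\gamma):=F''(\gamma,-a_{j(\gamma)})$ has the required values.

We compute $j(\gamma)$ bit by bit, starting from the constant gate $P=0$. Suppose that $P$ equals $j(\gamma)$ rounded down to a multiple of $2^{i+1}$. For every gate $G$ of $F'$, and every input $G$ used by such a gate, form the lexicographically ordered pair

$$\big(P,\ G(\gamma,a_{P+2^i})\big).$$

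These pairs satisfy (6). For a gate, the predecessors are the corresponding pairs. For an input, they are $P$ and the relevant coordinate of $\gamma$, or $P$ alone. The next approximation $P+2^iF'(\gamma,a_{P+2^i})$ is a nondecreasing function of the last pair.

Each of the $\rho$ rounds uses at most four times as many gates as $F'$. Since $L'\le L/2$ and $L=L'+L''+1$, the total is at most

$$2+4\rho\cdot2L'(4\rho)^{\log_2L-1}+2L''(4\rho)^{\log_2L}\ \le\ 2L(4\rho)^{\log_2L}.\qquad\square$$

As in [7, 12], call a set of the form $\{(y,z)\in\Omega\times\Omega:\varphi(y)>\varphi'(z)\}$ a *triangle*, where $\varphi,\varphi'$ map into a common totally ordered set. A *covering sequence* is a sequence of triangles that ends with $\Omega\times\Omega$ and in which each member lies in some $W_v$ or in the union of two earlier members.

Apply Lemma 5.1 to the system (1), and assign to each function $G$ of the circuit the triangle $\{(y,z):G(\alpha(y))>G(\beta(z))\}$. Lemma 4.2 handles the inputs, and (6) handles the gates. This gives:

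**Corollary 5.2** *A branch-and-cut proof of size $L$ for $SP(\mathbf 1)$ yields a covering sequence of length at most $n^{O(1)}+2L^{O(\log n)}$.*

## 6 The lower bound

We show that covering sequences are long. The plan of deleting a few exceptional elements for each triangle follows Haken & Cook [11] and Garg, Göös, Kamath & Sokolov [7]. Our spread measures are a form of the blockwise dense sources of [10], and the duality in Lemma 6.1 is that of Talagrand [17]. Lemma 6.2 combines the low degree immunity of flow constraints, studied by Alekhnovich & Razborov [1], with spectral estimates in the style of Sherstov [16].

**Closed sets.** Call $I\subseteq V$ *closed* if every vertex outside $I$ has at most $23$ neighbors in $I$. The least closed superset $\mathrm{cl}(J)$ of $J$ arises by repeatedly adding a vertex with at least $24$ neighbors in the current set. We have

$$|\mathrm{cl}(J)|\le2|J|\qquad\text{if }2|J|\le n_0. \tag{7}$$

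Otherwise the first $|J|$ additions would produce a set of $2|J|$ vertices with at least $24|J|$ edges, contrary to (2).

**Spread measures.** An *$I$-cube* is a set $C_I(y):=\{y'\in\Omega:y'_v=y_v\text{ for }v\in I\}$. Call an edge *unfixed* if it has no end in $I$. Under the uniform distribution on an $I$-cube, the labels of the unfixed edges are independent and uniform. Given all labels, the entries $y_v$ for $v\notin I$ are independent, and each is uniform on a set of $q^2/m^d$ elements.

Put $\Gamma:=n^4$. A probability measure $\nu$ on an $I$-cube $C$ is *spread* if

$$\nu(C')\le\Gamma^{|J|}\,|C'|/|C| \tag{8}$$

for every nonempty $J\subseteq V\setminus I$ and every $(I\cup J)$-cube $C'\subseteq C$.

**Lemma 6.1** *Suppose that a subset $Z$ of an $I$-cube $C$ supports no spread measure. Then one can mark some of the cubes $C'$ in (8) so that the marked cubes cover $Z$, and for each $J$ the marked $(I\cup J)$-cubes fill at most a fraction $(2n/\Gamma)^{|J|}$ of $C$.*

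*Proof.* We may assume $Z\neq\emptyset$. The largest total mass of a nonnegative measure on $Z$ subject to (8) is less than $1$. Linear programming duality gives numbers $\lambda(C')\ge0$ with

$$\sum_{C'\ni y}\lambda(C')\ge1\quad\text{for }y\in Z,\qquad\sum_{C'}\lambda(C')\,\Gamma^{|J|}|C'|/|C|<1.$$

Mark $C'$ if $\lambda(C')\ge(2n)^{-|J|}$. The second inequality gives the bound on the fractions. The first gives the covering property, because $\sum_{J\ne\emptyset}(2n)^{-|J|}\le e^{1/2}-1<1$. □

A *rectangle* is a product of two subsets of $\Omega$.

**Lemma 6.2** *Let $I$ be closed, and let $\nu,\nu'$ be spread measures on $I$-cubes $C,C'$ such that $y_v$ fits $z_v$ for all $v\in I$, $y\in C$ and $z\in C'$. Then every partition of $\mathrm{supp}\,\nu\times\mathrm{supp}\,\nu'$ into rectangles, each contained in some $W_v$, has at least $4^{n_0}/2$ parts.*

*Proof.* We build a signed function whose total integral is at least $1/2$, but whose integral over each part is tiny.

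*Local factors.* Fix $v\notin I$, and consider the signs $\chi_e:=s_{v,e}H(y[e],z[e])$ of the unfixed edges at $v$. A multilinear polynomial of degree at most $23$ in these signs is determined by its values at the sign vectors with at most $23$ negative entries. To see this, write it in the variables $(1-\chi_e)/2$ and consider a minimal monomial. So its mean over all sign vectors is a fixed linear combination of those values.

The coefficients of this combination, suitably scaled, define a function $\psi_v(\chi)$ that is supported on those sign vectors. Its multilinear expansion has constant term $1$ and no terms of degrees $1,\dots,23$.

Let $K(p,\ell)$ be $q-1$ if $p$ and $\ell$ are incident, and $-1$ otherwise. On $C\times C'$ put

$$\Psi_v:=\psi_v(\chi)\,\big(1+K(y_v,z_v)\big).$$

If $\Psi_v\ne0$, then $y_v$ and $z_v$ are incident. Since $I$ is closed, at most $46$ of the $102$ terms in (3) are then negative. Hence $\Psi_v$ vanishes on $W_v$.

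*Norms.* By the *normalized norm* of a square matrix we mean its spectral norm divided by its order. It bounds the associated bilinear form with respect to the uniform $L^2$ norms, and it is multiplicative under tensor products. For $H$ it equals $\vartheta:=m^{-1/2}\le n^{-6}$.

The incidence matrix $X$ of points and lines has all row and column sums equal to $q$. Also $XX^T=qI+\mathbf 1\mathbf 1^T-D$, where $D$ is block diagonal with an all-ones block for each value of $p_1$. So $X$ has norm at most $\sqrt q$ on the vectors orthogonal to $\mathbf 1$, and $K=qX-\mathbf 1\mathbf 1^T$ has spectral norm at most $q^{3/2}$. Its square submatrices of order $q^2/m^d$ therefore have normalized norm at most $m^dq^{-1/2}=\vartheta^d$.

*Products of factors.* For $S\subseteq V\setminus I$ put $\Phi_S:=\prod_{v\in S}(\Psi_v-1)$. We claim that for every rectangle $R$ and $|S|\le n_0$,

$$\big|\mathbb E_{\nu\times\nu'}[1_R\,\Phi_S]\big|\le(4n)^{-|S|}. \tag{9}$$

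Write $\Psi_v-1=(\psi_v-1)+\psi_vK(y_v,z_v)$ and expand. Then $\Phi_S$ is a linear combination of products

$$\Theta=\prod_{v\in U}K(y_v,z_v)\ \prod_{v\in S}\prod_{e\in D_v}H(y[e],z[e]).$$

Here $U\subseteq S$, each $D_v$ is a set of unfixed edges at $v$, and $|D_v|\ge24$ for $v\in S\setminus U$. The absolute values of the coefficients sum to at most $c_*^{|S|}$, for an absolute constant $c_*$.

Let $E'$ consist of the edges in $\bigcup_{v\in S\setminus U}D_v$ that leave $S$. By (2),

$$|E'|\ \ge\ 24|S\setminus U|-2e(S)\ \ge\ |S|-24|U|.$$

Each edge of $E'$ occurs exactly once in $\Theta$ and has no end in $U$.

Take $y,z$ independent and uniform on $C,C'$, and condition on their labels on all edges outside $E'$. Up to sign, $\Theta$ becomes a tensor product of $|E'|$ copies of $H$ and $|U|$ submatrices of $K$. Its normalized norm is at most $\vartheta^{|E'|+d|U|}\le\vartheta^{|S|}$. Averaging over the conditioning and applying Cauchy–Schwarz, we get

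$$\big|\mathbb E[g(y)\,\Theta\,g'(z)]\big|\le\vartheta^{|S|}\|g\|_2\|g'\|_2$$

for all functions $g,g'$, with respect to the uniform distributions.

Now let $R=R_0\times R_1$. The product $\Theta$ depends only on the entries of $y$ and $z$ in $S$. Let $g$ be the density, relative to the uniform distribution on $C$, of the marginal of $1_{R_0}\nu$ on these entries. Define $g'$ from $1_{R_1}\nu'$ in the same way. By (8) both functions take values in $[0,\Gamma^{|S|}]$, and both have mean at most $1$. Thus $\|g\|_2\|g'\|_2\le\Gamma^{|S|}$. The left side of (9) is therefore at most $(c_*\vartheta\Gamma)^{|S|}\le(c_*n^{-2})^{|S|}$. This proves (9) for large $n$.

*Conclusion.* Let $\Phi$ be the sum of the $\Phi_S$ over all $S\subseteq V\setminus I$ with $|S|\le n_0$. Since $\Phi_\emptyset=1$, inequality (9) gives

$$\mathbb E_{\nu\times\nu'}\Phi\ \ge\ 1-(e^{1/4}-1)\ >\ 1/2.$$

Let $R\subseteq W_v$ be a nonempty part. Then $v\notin I$, and $\Psi_v-1=-1$ on $R$. So the terms of $S$ and $S\cup\{v\}$ cancel on $R$ whenever $v\notin S$ and $|S|<n_0$. At most $n^{n_0}$ terms remain, all with $|S|=n_0$. By (9) we get $|\mathbb E_{\nu\times\nu'}[1_R\Phi]|\le4^{-n_0}$. Summing over the parts proves the lemma. □

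**Theorem 6.3** *For large $n$, every covering sequence has more than $2^{\omega-1}$ members, where $\omega:=\lfloor\sqrt n\rfloor$.*

*Proof.* Let the members be $T_j=\{(y,z):\varphi_j(y)>\varphi'_j(z)\}$. We define decreasing sequences of sets $Y_j,Z_j\subseteq\Omega$, starting from $Y_1=Z_1=\Omega$.

*Marks.* Fix $j$. Call $y\in Y_j$ *good at $I$* if the set

$$\{y'\in Y_j\cap C_I(y):\ \varphi_j(y')\ge\varphi_j(y)\} \tag{10}$$

supports a spread measure on $C_I(y)$. Call $z\in Z_j$ *good at $I$* if the same holds for

$$\{z'\in Z_j\cap C_I(z):\ \varphi'_j(z')\le\varphi'_j(z)\}. \tag{11}$$

If $(y,z)\in T_j$, then the product of (10) and (11) lies in $T_j$.

Suppose that an $I$-cube contains elements of $Y_j$ that are not good at $I$. Take one with least $\varphi_j$. Its set (10) contains all of them and supports no spread measure. So Lemma 6.1 covers them by marked cubes, which we call *marks of type 0 made at $I$*. In the same way, marks of type 1 cover the elements of $Z_j$ that are not good at $I$.

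*Histories.* A *history* is a sequence $(J_1,\sigma_1),\dots,(J_r,\sigma_r)$ with $\sigma_i\in\{0,1\}$ and

$$I_0:=\emptyset,\qquad\emptyset\ne J_i\subseteq V\setminus I_{i-1},\qquad I_i:=\mathrm{cl}(I_{i-1}\cup J_i).$$

Its *size* is $h:=\sum|J_i|$, and $h_\sigma$ denotes the contribution of the steps with $\sigma_i=\sigma$. There are at most $(3n)^h$ histories of size $h$: list the vertices, and record for each whether it continues a step or starts a step of type 0 or 1.

We say that $y$ *follows* the history if, for each $i$ with $\sigma_i=0$, the cube $C_{I_{i-1}\cup J_i}(y)$ is a mark of type 0 made at $I_{i-1}$. The event for step $i$ depends only on the entries of $y$ in $I_i$. For uniform $y\in\Omega$, its probability given the entries in $I_{i-1}$ is at most $(2/n^3)^{|J_i|}$. So $y$ follows the history with probability at most $(2/n^3)^{h_0}$.

Obtain $Y_{j+1}$ from $Y_j$ by deleting every $y$ that follows a history with $h>\omega$ and $h_0\ge h/2$. The deleted fraction of $\Omega$ is at most

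$$\sum_{h>\omega}(3n)^h(2/n^3)^{h/2}\le2^{-\omega}. \tag{12}$$

Define $Z_{j+1}$ in the same way, using type 1.

Now assign a history to each $(y,z)\in Y_{j+1}\times Z_{j+1}$ as follows, starting from $I=\emptyset$. If $y$ is not good at $I$, append $(J,0)$, where $J$ is the first set, in some fixed order, for which $C_{I\cup J}(y)$ is a mark of type 0 made at $I$. If $y$ is good but $z$ is not, append the analogous step $(J,1)$. Update $I$ and repeat until both are good.

Both $y$ and $z$ follow the history being built, and neither was deleted. So its size never exceeds $\omega$. We call the result the *$j$-history* of $(y,z)$. Its final set is closed and, by (7), has at most $2\omega$ vertices. The pairs with a given $j$-history form a rectangle, because every step, and also the final stop, imposes separate conditions on $y$ and on $z$.

*Witnesses.* A *witness* for $j$ consists of $I,\nu,\nu'$ as in Lemma 6.2, with

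$$\mathrm{supp}\,\nu\times\mathrm{supp}\,\nu'\ \subseteq\ T_j\cap(Y_j\times Z_j).$$

We show by induction that no $j$ has a witness. If $T_j\subseteq W_v$, this follows from Lemma 6.2, applied to the partition with one part.

Otherwise $T_j\subseteq T_i\cup T_{i'}$ with $i,i'<j$. Suppose that $j$ has a witness. Partition the product of its supports according to the $i$-history, the $i'$-history, and the entries $y_v,z_v$ at the at most $4\omega$ vertices of the two final sets. The parts are rectangles, and their number is at most

$$(4n)^{2\omega}q^{16\omega}=2^{O(\sqrt n\log n)}<4^{n_0}/2.$$

Take a pair $(y,z)$ in some part. It lies in $T_i$, say. Let $I'$ be the final set of its $i$-history. Since $y$ and $z$ are good at $I'$, the sets (10) and (11), formed for $i$ and $I'$, support spread measures. Their product lies in $T_i\cap(Y_i\times Z_i)$. As $i$ has no witness, there is some $v\in I'$ at which $y_v$ does not fit $z_v$. These two entries are constant on the part, so the whole part lies in $W_v$. This contradicts Lemma 6.2 and completes the induction.

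Finally, suppose that the last member $T_j=\Omega\times\Omega$ has index $j\le2^{\omega-1}$. By (12), each of $Y_j$ and $Z_j$ contains at least half of $\Omega$. The uniform measures on these sets are spread, and they form a witness with $I=\emptyset$. This is impossible. □

*Proof of Theorem 1.2 (c).* By Corollary 5.2 and Theorem 6.3, a branch-and-cut proof of size $L$ satisfies $n^{O(1)}+2L^{O(\log n)}>2^{\omega-1}$. Hence $\log_2L\ge n^{1/3}$ for large $n$. Since $N\le n^{O(1)}$, the claim follows. □

## Conclusions

There are set packing programs on which the completion of exchange vectors proves optimality in polynomial time, while no choice of cuts and branchings within Definition 1.1 gives a proof of polynomial size. The exponents in our construction are very large, so the result is asymptotic and does not predict running times in practice.

The opposite separation is elementary. Arrange $r\ge3$ vertices in a cyclic order, and join each consecutive pair by two paths of length two. The maximum cardinality matching program of this bipartite graph has an integral relaxation, and hence a branch-and-cut proof of size $O(r)$. The graph also has $2^r$ induced cycles of length $2r$. If $b$ is the vertex set of one of them, the worse of its two perfect matchings can be improved only by the difference of the two. So Algorithm 2.1 must produce at least $2^r$ vectors. Thus neither method polynomially simulates the other on set packing programs.

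Two questions remain open. First, does a separation also hold for the reduction rule of [20] with explicit upper bounds? Such a test set has to survive the deletion of arbitrary columns, and our argument in Section 4 covers only the deletion of rows. Second, can the lower bound be extended to branch-and-cut methods that introduce new variables, such as products of the original ones?
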